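\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\uad}{\mathcal{U}_{\textup{ad}}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\gray}{gray}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{A Quantitative Bang-Bang Principle for Bilinear Elliptic Control Problems with Exterior Observations}
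\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study box-constrained control of the potential in a linear symmetric elliptic equation with finitely many sources and a $C^3$ objective. Sources and observations lie outside a connected neighborhood of the control region, on which the coefficients are real. We call a control nondegenerate if a kernel formed from its states and adjoint states does not vanish identically. For least-squares Helmholtz design with separate small sources and receivers, this only means that the misfit is not zero.

We prove that every nondegenerate local minimizer is bang-bang, and that near it the objective grows at least like a power of the $L^1$-distance to the set of bang-bang controls. If it is a local minimizer in $L^1$, its phases have finite fractional perimeter. If the equation is real and the objective is concave in the observations, it satisfies the usual structural assumption on the switching function, with a H\"older exponent. For finite element local minimizers in a weak* closed set of nondegenerate controls, the volume of the non-bang-bang region decays at an algebraic rate. No sufficient second-order condition is assumed.
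\end{abstract}

\section{Introduction}

This paper deals with the problem of minimizing
\begin{equation}\label{E1.1}
J(u)=F(\Ob y_1,\dots,\Ob y_m),
\end{equation}
where the states solve
\begin{equation}\label{E1.2}
Ly_i+\chi_\omega u\,y_i=f_i,\qquad i=1,\dots,m,
\end{equation}
and the control obeys
\begin{equation}\label{E1.3}
\alpha\le u\le\beta .
\end{equation}
The operator $L$ is symmetric, elliptic and of second order on a domain in $\R^n$, $n\ge2$. The sources $f_i$ and the observation operator $\Ob$ act outside a connected neighborhood $\Omega_0$ of $\bar\omega$. In $\Omega_0$ the coefficients are real and the leading ones are Lipschitz. Elsewhere they may be complex, so that absorbing boundary conditions are allowed. The function $F$ is of class $C^3$. The main example is the design of a lossless scatterer for the Helmholtz equation at a fixed frequency.

For bilinear elliptic problems without control cost, Casas, D.~Wachsmuth and G.~Wachsmuth \cite{CWW18} derived growth of the objective and discretization error estimates from two hypotheses. One is a sufficient second-order condition. The other is the structural assumption
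\begin{equation}\label{E1.4}
|\{x\in\omega:|\bar\psi(x)|\le\varepsilon\}|\le C\varepsilon^\theta\qquad\forall\varepsilon>0
\end{equation}
on the switching function $\bar\psi$, with $\theta=1$. They also showed that there is no $L^p$-growth in an $L^1$-neighborhood of a minimizer that is not bang-bang. The theory thus rests on a quantitative bang-bang property, which is assumed. We ask how much of this property follows from optimality alone.

With one real state, $\bar\psi=-\bar\varphi\bar y$ is a product of two solutions of a homogeneous equation, and unique continuation controls its zero set. With several states, or a complex one, $\bar\psi$ is an indefinite sum of such products. It can vanish identically although no factor does, and then the first-order conditions carry no information; see Example~\ref{X1}. We work instead with the \emph{sensitivity kernel}
\begin{equation}\label{E1.5}
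K_u(x,x')=\frac12\Re\sum_{i=1}^m\big(\varphi_i(x)y_i(x')+y_i(x)\varphi_i(x')\big),\qquad x,x'\in\Omega_0,
\end{equation}
where the $\varphi_i$ are the adjoint states. The switching function is $-K_u(x,x)$. We call $u$ \emph{nondegenerate} if $K_u\not\equiv0$. This condition is mild, as Section~\ref{S33} shows. In the Helmholtz problem considered there, it fails only if $F'=0$ at the observations. For a real equation and convex $F$, it fails only if $u$ is globally optimal even without the bounds \eqref{E1.3}.

Let
\[
\gray(u)=\int_\omega\min\{u-\alpha,\beta-u\}\dd x
\]
be the $L^1$-distance from $u$ to the set of bang-bang controls. For a nondegenerate local minimizer $\bar u$ we prove the following in Section~\ref{S3}.
\begin{itemize}
\item The control $\bar u$ is bang-bang, and $J(u)\ge J(\bar u)+\nu\gray(u)^\Lambda$ near $\bar u$ for some $\nu,\Lambda>0$ (Theorem~\ref{T3.1}).
\item If $\bar u$ is a local minimizer in $L^1(\omega)$, then $\bar u\in W^{s,1}(\omega)$ for some $s>0$ (Theorem~\ref{T3.2}).
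\item If the equation is real and $F$ is concave, then \eqref{E1.4} holds for some $\theta>0$ (Theorem~\ref{T3.3}). For convex $F$ this can fail.
\end{itemize}
Section~\ref{S4} treats finite elements with mesh size $h$ and Tikhonov parameter $\lambda_h\ge0$. Under a standard assumption on the Galerkin error, all discrete local minimizers in a fixed weak* closed set of nondegenerate controls satisfy
\[
|\{\alpha<\bar u_h<\beta\}|\le C\,(h^\sigma+\lambda_h)^\gamma
\]
for some $\sigma,\gamma>0$ (Theorem~\ref{T4.1}).

These results come from one estimate, Theorem~\ref{T2.1}: on every measurable set $S\subset\omega$, the objective has either a slope or a negative curvature whose size is at least a power of $|S|$. To prove it we blow up at a cube in which $S$ is equidistributed. The kernel tends to a polynomial, and an explicit substitution turns the limiting second variation into a differential form. The leading symbol of this form is a nonconstant spherical harmonic and therefore changes sign. The substitution is an elliptic counterpart of the Goh transform \cite{Goh66,ABG16,ABK18}; whether such a counterpart exists was asked in \cite{CWW18}. We construct it for the blow-up limit and use it for necessary conditions only.

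Our exponents are not explicit, and they necessarily depend on the data (Example~\ref{X2}). All states must solve the same linear equation (compare Example~\ref{X3}). The semilinear term of \cite{CWW18} and tracking inside $\omega$ are not covered, and we obtain no rate for $\|\bar u_h-\bar u\|_{L^1}$.

We close with some remarks on earlier work. Conditions of the form \eqref{E1.4} are hypotheses in \cite{DH12,CWW17,CWW18}; for later second-order theory see \cite{CW18,FJ26}. Genericity of the bang-bang property under linear perturbations is studied in \cite{DW24}. For bilinear problems, Mazari, Nadin and Privat \cite{MNP22} proved the bang-bang property by testing the second variation with highly oscillatory directions on the inactive set, and we owe this strategy to them. Ferreri, Mazari-Fouquer and Prunier \cite{FMP26} went on to prove regularity of the interface, in a much stronger sense than ours. Those works concern one positive state and an objective that is monotone in the control, so that the leading term of the second variation has a sign. In our setting that term vanishes, and arbitrarily many further terms may vanish too. For waves, Osting and Weinstein \cite{OW13} showed that structures optimizing a scattering resonance attain the material bounds. For general objectives in photonic design, intermediate values are a practical obstacle, and algorithms have been devised to remove them \cite{BRZF21}. We know of no published growth, regularity or rate result for \eqref{E1.1}--\eqref{E1.3} without monotonicity or structural hypotheses.

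\section{Second-order analysis on measurable sets}\label{S2}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $\Omega_0\subset\Omega$ be open and connected, and let $\omega\neq\emptyset$ be open with $\bar\omega\subset\Omega_0$. We fix $\K\in\{\R,\C\}$ and a closed subspace $V$ with $H^1_0(\Omega;\K)\subset V\subset H^1(\Omega;\K)$. All dual pairings are bilinear. Controls are real and are extended by zero outside $\omega$. For real numbers $\alpha<\beta$ we set
\[
\uad=\{u\in L^\infty(\omega):\alpha\le u\le\beta\text{ a.e.}\}.
\]
The following assumptions hold throughout the paper.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The operator $L:V\to V^*$ is linear and bounded, $\langle Ly,z\rangle=\langle Lz,y\rangle$ for $y,z\in V$, and
\[
\langle Ly,z\rangle=\int_{\Omega_0}(A\nabla y\cdot\nabla z+a_0yz)\dd x\qquad\forall y\in V,\ z\in H_0^1(\Omega_0).
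\]
Here $A$ is real, symmetric, Lipschitz and uniformly elliptic, and $a_0\in L^\infty(\Omega_0;\R)$. The operator $L_u=L+\chi_\omega u$ is invertible for every $u\in\uad$.
\item\label{A2} The functionals $f_1,\dots,f_m\in V^*$ vanish on $H_0^1(\Omega_0)$. So does the bounded linear operator $\Ob:V\to Z$, where $Z$ is a Hilbert space over $\K$.
\item\label{A3} The function $F:Z^m\to\R$ is of class $C^3$ in the real sense.
\end{enumerate}
With $y_i=L_u^{-1}f_i$ and $\Ob y=(\Ob y_1,\dots,\Ob y_m)$, the problem reads
\begin{equation}\label{P}\tag{P}
\text{minimize } J(u)=F(\Ob y)\quad\text{over } u\in\uad .
\end{equation}

\subsection{The main estimate}

Let $\|v\|_*$ denote the norm of multiplication by $v\in L^\infty(\omega)$ as an operator $V\to V^*$. The embedding $V\subset L^2(\Omega)$ is compact, so weak* convergent sequences converge in $\|\cdot\|_*$. Hence $u\mapsto L_u^{-1}$ is weak*-to-norm continuous and bounded on $\uad$, the observations range over a compact set, and \eqref{P} has a solution. The chain rule gives
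\begin{equation}\label{E2.1}
|J^{(l)}(u)(v_1,\dots,v_l)|\le C\|v_1\|_*\cdots\|v_l\|_*\qquad\forall u\in\uad,\ l=1,2,3.
\end{equation}
The adjoint states $\varphi_i\in V$ are defined by
\[
\Re\sum_i\langle L_u\varphi_i,z_i\rangle=F'(\Ob y)(\Ob z)\qquad\forall z\in V^m,
\]
and $K_u$ is given by \eqref{E1.5}. With $z_i=-L_u^{-1}(vy_i)$ we have
\begin{align}
J'(u)v&=\int_\omega\psi_uv\dd x,&\psi_u(x)&=-K_u(x,x),\label{E2.2}\\
J''(u)v^2&=F''(\Ob y)(\Ob z)^2+2\Re\sum_ib_v(\varphi_i,y_i),&b_v(w,w')&=\int_\omega vw\,L_u^{-1}(vw')\dd x.\label{E2.3}
\end{align}
The form $b_v$ is bilinear and symmetric.

By a \emph{solution for $u$} in an open subset of $\Omega_0$ we mean a real weak solution of
\begin{equation}\label{E2.4}
-\dv(A\nabla w)+(a_0+\chi_\omega u)w=0 .
\end{equation}
Such solutions obey interior $C^{1,1/2}$ estimates, uniformly in $u\in\uad$. By \ref{A1} and \ref{A2}, the real and imaginary parts of all $y_i$ and $\varphi_i$ are solutions for $u$ in $\Omega_0$. It follows that $u\mapsto K_u$ is continuous from the weak* topology of $\uad$ to the topology of locally uniform convergence. In particular, the degenerate controls form a weak* compact set.

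\begin{theorem}\label{T2.1}
Let $\U\subset\uad$ be a weak* closed set of nondegenerate controls. There are $C>0$ and $\gamma\in(0,1]$ such that the following holds for all $u\in\U$, all measurable $S\subset\omega$ and all $\eta\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If
\begin{equation}\label{E2.5}
|J'(u)v|\le\eta\quad\text{and}\quad J''(u)v^2\ge-\eta
\end{equation}
for all $v$ with $|v|\le\chi_S$, then $|S|\le C\eta^\gamma$.
\item If $\K=\R$ and $F$ is concave, the same conclusion holds when \eqref{E2.5} is assumed only for $0\le v\le\chi_S$.
\end{enumerate}
\end{theorem}

The next two subsections prepare the proof.

\subsection{A Goh transform for the Laplacian}

The classical Goh transform replaces a control variation by its primitive. Here the primitive is a function $\xi$ whose iterated Laplacian is the variation. For a polynomial $p$ we define the differential operators
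\[
D^p_\ell=2^\ell\sum_{i_1,\dots,i_\ell=1}^n(\partial_{i_1}\cdots\partial_{i_\ell}p)\,\partial_{i_1}\cdots\partial_{i_\ell},\qquad D_0^p=p .
\]

\begin{lemma}\label{L2.2}
Let $p$ be a harmonic polynomial of degree at most $N$, and let $\xi\in C_c^\infty(\R^n)$. Set
\[
\phi=(-\Delta)^{N+1}\xi,\qquad\zeta_p=\sum_{\ell=0}^ND^p_\ell(-\Delta)^{N-\ell}\xi .
\]
Then $-\Delta\zeta_p=p\phi$ and $\operatorname{supp}\zeta_p\subset\operatorname{supp}\xi$.
\end{lemma}

\begin{proof}
All derivatives of $p$ are harmonic, so the product rule gives $\Delta D^p_\ell=D^p_\ell\Delta+D^p_{\ell+1}$. Therefore
\[
-\Delta\zeta_p=\sum_{\ell=0}^N\big(D^p_\ell(-\Delta)^{N+1-\ell}\xi-D^p_{\ell+1}(-\Delta)^{N-\ell}\xi\big).
\]
The sum telescopes, and $D^p_{N+1}=0$. The statement on the support is clear.
\end{proof}

\begin{lemma}\label{L2.3}
Let $P(X,Y)=\sum_j\mu_jp_j(X)p_j(Y)$ be a finite sum with $\mu_j\in\R$ and real harmonic polynomials $p_j$ of degree at most $N$. Suppose that $P\not\equiv0$ and $P(X,X)\equiv0$. Let $G\subset\R^n$ be open and nonempty.
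\begin{enumerate}[label=\textup{(\alph*)}]
\item With the notation of Lemma~\ref{L2.2}, the quadratic form
\[
\Phi(\xi)=\sum_j\mu_j\int p_j\phi\,\zeta_{p_j}\dd X
\]
is negative definite on subspaces of $C_c^\infty(G)$ of arbitrarily large finite dimension.
\item There is $\phi\in C_c^\infty(G)$ with $\phi\ge0$ and
\[
\iint|X-Y|^{2-n}P(X,Y)\phi(X)\phi(Y)\dd X\dd Y<0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We expand
\[
P(X,X+e)=\sum_{\ell=0}^N\frac{T_\ell(X,e)}{\ell!},\qquad T_\ell(X,e)=\sum_j\mu_jp_j(X)\,(e\cdot\nabla)^\ell p_j(X).
\]
Each $T_\ell(X,\cdot)$ is a homogeneous part of a harmonic polynomial and is therefore harmonic. Let $l$ be the smallest index with $T_l\not\equiv0$. Since $T_0=0$, we have $l\ge1$. Comparing the terms of degree $l$ in $e$ in $P(X,X+e)=P(X+e,X)$ gives $T_l(X,e)=T_l(X,-e)$, so $l$ is even. We fix $X_0\in G$ with $T_l(X_0,\cdot)\not\equiv0$. This function has mean zero on the unit sphere, and so it takes both signs there.

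(a) Choose a unit vector $e$ and a ball $G'\subset G$ around $X_0$ on which $(-1)^{l/2}T_l(X,e)<0$. By the definition of $\zeta_p$,
\[
\Phi(\xi)=\sum_{\ell=l}^N2^\ell\int(-\Delta)^{N+1}\xi\;\,T_\ell(X,\partial)(-\Delta)^{N-\ell}\xi\dd X,
\]
where the coefficients of $T_\ell(X,\partial)$ stand to the left of the derivatives. Take $\xi=a(X)\cos(te\cdot X)$ with $0\ne a\in C_c^\infty(G')$. The term with index $\ell$ is $O(t^{4N+2-\ell})$, and
\[
\lim_{t\to\infty}t^{-(4N+2-l)}\Phi(\xi)=2^{l-1}(-1)^{l/2}\int T_l(X,e)\,a(X)^2\dd X<0 .
\]
Thus every ball in $G'$ supports a function on which $\Phi$ is negative. Functions with disjoint supports are $\Phi$-orthogonal, and (a) follows.

(b) For $0\le\phi\in C_c^\infty(\R^n)$ put
\[
I(\phi)=\iint|X-Y|^{2-n}T_l(X_0,Y-X)\phi(X)\phi(Y)\dd X\dd Y .
\]
The average of $I(\phi\circ R)$ over $R\in SO(n)$ is zero. If $I$ were nonnegative on all such $\phi$, it would therefore vanish on all of them. By polarization its symmetric kernel would vanish, which is false. Hence $I(\phi)<0$ for some $\phi\ge0$. For the function $\phi((\cdot-X_0)/\varepsilon)$, the integral in (b) equals $\varepsilon^{n+2+l}(I(\phi)/l!+O(\varepsilon))$. This is negative for small $\varepsilon$.
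\end{proof}

By a linear change of variables, both lemmas carry over to the operator $\dv(\bar A\nabla)$ with a constant symmetric positive definite matrix $\bar A$. The distance $|X-Y|$ is then replaced by $|\bar A^{-1/2}(X-Y)|$.

\subsection{Estimates on small cubes}

We write $Q=(-\frac12,\frac12)^n$ and $Q_r(x)=x+rQ$, and we fix a compact neighborhood $\omega'\subset\Omega_0$ of $\bar\omega$.

We use two consequences of the frequency function estimates of Garofalo and Lin \cite{GL87}. They hold in any dimension for equations $-\dv(\mathbf A\nabla w)+\mathbf qw=0$ with $\mathbf A$ symmetric, Lipschitz and uniformly elliptic and $\mathbf q$ bounded.
\begin{itemize}
\item \emph{Unique continuation.} A solution in a connected open set that vanishes on a ball vanishes identically.
\item \emph{Doubling.} Let $R$ be small in terms of the bounds on the coefficients, and let $w$ be a solution in a ball $B_{4R}$ with $\sup_{B_{4R}}|w|\le C_1\sup_{B_R}|w|$. Then $\sup_{B_{2r}}|w|\le C_2\sup_{B_r}|w|$ for the concentric balls with $r\le R$. The constant $C_2$ depends only on $C_1$, the dimension and those bounds.
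\end{itemize}

\begin{lemma}\label{L2.4}
Let $\U$ be as in Theorem~\ref{T2.1}, and let $H_u(x,r)$ be the supremum of $|K_u|$ on $Q_r(x)\times Q_r(x)$. There are $r_0,C>0$ and $N\in\mathbb N$ such that
\[
H_u(x,\rho)\le C(\rho/r)^NH_u(x,r)\quad\text{and}\quad H_u(x,r)\ge r^N/C
\]
for all $u\in\U$, $x\in\omega'$ and $0<r\le\rho\le r_0$.
\end{lemma}

\begin{proof}
The kernel $K_u$ solves \eqref{E2.4} in each variable. Adding the two equations gives an equation of the above type in the connected set $\Omega_0\times\Omega_0\subset\R^{2n}$, with $\mathbf A=\operatorname{diag}(A(x),A(x'))$ and with bounds independent of $u$. Fix a small $R$. By unique continuation, the supremum of $|K_u|$ on $B_R((x,x))$ is positive. It is continuous on the compact set $\U\times\omega'$, so it has a positive lower bound. The supremum on $B_{4R}((x,x))$ is bounded above. Thus doubling holds with a uniform constant, and iterating it gives both inequalities.
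\end{proof}

On a small cube, all solutions are very close to a space of bounded dimension. The argument is in the spirit of the dimension bounds in \cite{CM97}.

\begin{lemma}\label{L2.5}
For every $M>0$ there are $d\in\mathbb N$ and $r_1>0$ with the following property. For $u\in\uad$, $x\in\omega'$ and $r\le r_1$ there is a subspace $E\subset L^2(Q_r(x);\R)$ with $\dim E\le d$ such that
\[
\dist_{L^2(Q_r(x))}(w,E)\le r^M\|w\|_{L^2(\Omega_0)}
\]
for every solution $w$ for $u$ in $\Omega_0$.
\end{lemma}

\begin{proof}
Fix $\rho_0\le1$ with $Q_{\rho_0}(x)\subset\Omega_0$ for all $x\in\omega'$. For $\rho\le\rho_0$, let $X_\rho$ be the space of solutions for $u$ in $L^2(Q_\rho(x))$. By Caccioppoli's inequality it is closed, and
\[
\rho\|\nabla w\|_{L^2(Q_{\rho/2}(x))}\le C\|w\|_{L^2(Q_\rho(x))}\qquad\forall w\in X_\rho .
\]
The singular values of the embedding $H^1(Q)\subset L^2(Q)$ are $O(i^{-1/n})$. Hence those of the restriction $X_\rho\to X_{\rho/2}$ satisfy $s_i\le C_0i^{-1/n}$, with $C_0$ independent of $u$, $x$ and $\rho$.

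Choose $l$ with $\rho_0/2<2^lr\le\rho_0$. Horn's inequality \cite{Horn50} states that $\prod_{i\le d}s_i(TT')\le\prod_{i\le d}s_i(T)s_i(T')$ for compact operators. For the restriction $X_{2^lr}\to X_r$ it yields
\[
s_d\le\Big(\prod_{i\le d}s_i\Big)^{1/d}\le\big(C_0\,(d!)^{-1/(nd)}\big)^l .
\]
We fix $d$ so large that the last base is at most $2^{-M-1}$. Then $s_d\le(2r/\rho_0)^{M+1}\le r^M$ for small $r$. Let $E$ be the span of the first $d$ left singular vectors.
\end{proof}

Lebesgue's theorem gives no control of the scale at which a set has density close to one. A density increment argument does give a controlled scale at which the set is equidistributed.

\begin{lemma}\label{L2.6}
There is a function $c(\varepsilon)$, depending only on $n$, with $c(\varepsilon)\to0$ as $\varepsilon\to0$ and with the following property. Let $0<\varepsilon\le\frac12$, and let a bounded measurable set $S$ have density at least $\delta>0$ in some dyadic cube of side $\rho$. Then there is a dyadic cube $Q_r(x)$ with $\rho\delta^{1/\varepsilon}\le r\le\rho$, in which $S$ has density $\tau\ge\delta$, such that $\vartheta(X)=\tau^{-1}\chi_S(x+rX)$ satisfies
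\begin{equation}\label{E2.6}
\Big|\int_Q(\vartheta-1)g\dd X\Big|\le c(\varepsilon)\|\nabla g\|_{L^1(Q)}\qquad\forall g\in W^{1,1}(Q).
\end{equation}
\end{lemma}

\begin{proof}
Among the dyadic cubes of side $r\le\rho$ we maximize $r^\varepsilon\tau$, where $\tau$ is the density of $S$ in the cube. The maximum exists because $\tau\le1$ and only finitely many cubes of each size meet $S$. The bounds on $r$ and $\tau$ follow from $r^\varepsilon\tau\ge\rho^\varepsilon\delta$.

Let $\vartheta_j$ be obtained by averaging $\vartheta$ over the $2^{nj}$ subcubes of $Q$ of generation $j$. Then $\vartheta_j$ has mean one, and $0\le\vartheta_j\le2^{j\varepsilon}$ by maximality. Hence
\[
\|\vartheta_j-1\|_{L^\infty(Q)}\le c_j(\varepsilon):=\min\{2^{j/2},\,2^{nj}(2^{j\varepsilon}-1)\}.
\]
The difference $\vartheta_{j+1}-\vartheta_j$ has mean zero on each subcube of generation $j$. By Poincar\'e's inequality,
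\[
\Big|\int_Q(\vartheta_{j+1}-\vartheta_j)g\dd X\Big|\le C2^{-j}\big(c_j(\varepsilon)+c_{j+1}(\varepsilon)\big)\|\nabla g\|_{L^1(Q)} .
\]
We have $\vartheta_0=1$, and $\vartheta_j\to\vartheta$ boundedly and a.e. Summing over $j$ gives \eqref{E2.6}, and $c(\varepsilon)\to0$ by dominated convergence.
\end{proof}

\subsection{Proof of the main estimate}

\begin{proof}[Proof of Theorem~\ref{T2.1}]
Suppose that (a) or (b) fails. Then for every $k\in\mathbb N$ there are $u_k\in\U$, $S_k$ and $\eta_k$ that satisfy the respective hypothesis and $|S_k|>k\eta_k^{1/k}$. Let $N$ be given by Lemma~\ref{L2.4}, and set $M=n+N+5$. We write $L_k=L_{u_k}$, consider only large $k$, and pass to subsequences without relabeling. Steps 1--3 are common to both cases.

\emph{Step 1: choice of the cubes.} Put $\delta_k=|S_k|/k$. Then $0<\delta_k\to0$ and $\eta_k\le\delta_k^k$. Take a dyadic length $\rho_k\in[\delta_k,2\delta_k)$. The dyadic cubes of side $\rho_k$ that meet $\omega$ have total volume at most $k$, so $S_k$ has density at least $\delta_k$ in one of them. Lemma~\ref{L2.6} with $\varepsilon=k^{-1/2}$ provides cubes $Q_{r_k}(x_k)$ with $x_k\in\omega'$ and weights $\vartheta_k$ such that
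\[
\delta_k^{1+\sqrt k}\le r_k\le2\delta_k,\qquad0\le\vartheta_k\le2/r_k .
\]
In particular $\eta_k\le r_k^{k/(1+\sqrt k)}$, which is eventually smaller than any fixed power of $r_k$. For real $\phi\in C_c^\infty(Q)$ we define
\[
v_{k,\phi}(x_k+r_kX)=\vartheta_k(X)\phi(X),
\]
extended by zero. Then $|v_{k,\phi}|\le2r_k^{-1}\|\phi\|_\infty\chi_{S_k}$, and \eqref{E2.5} gives
\begin{equation}\label{E2.7}
|J'(u_k)v_{k,\phi}|\le r_k^M\|\phi\|_\infty,\qquad J''(u_k)v_{k,\phi}^2\ge-r_k^M\|\phi\|_\infty^2 .
\end{equation}
This holds for all $\phi$ in case (a), and for all $\phi\ge0$ in case (b).

\emph{Step 2: blow-up of the kernel.} We may assume $A(x_k)\to\bar A$. From now on, ``harmonic'' refers to $\dv(\bar A\nabla)$. Set $H_k=H_{u_k}(x_k,r_k)\ge r_k^N/C$ and
\[
P_k(X,Y)=H_k^{-1}K_{u_k}(x_k+r_kX,\,x_k+r_kY).
\]
The supremum of $|P_k|$ on $Q\times Q$ is one. By Lemma~\ref{L2.4}, $|P_k|\le C\rho^N$ on $\rho Q\times\rho Q$ for $1\le\rho\le r_0/r_k$. By interior estimates, $P_k\to P\not\equiv0$ locally uniformly in $\R^{2n}$. The limit is harmonic in each variable. By Liouville's theorem it is a polynomial of degree at most $N$.

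Let $W_k$ be the real span of the real and imaginary parts of the states and adjoint states of $u_k$, regarded as functions on $Q_{2r_k}(x_k)$. Its dimension is at most $4m$, and we may assume that it is constant. By the spectral theorem,
\begin{equation}\label{E2.8}
P_k(X,Y)=\sum_j\mu_{kj}\,p_{kj}(X)p_{kj}(Y)\quad\text{on }2Q\times2Q,
\end{equation}
where the $p_{kj}$ are rescaled elements of $W_k$ and are orthonormal in $L^2(2Q)$. The $\mu_{kj}$ are bounded. We may assume that $\mu_{kj}\to\mu_j$, and that $p_{kj}\to p_j$ weakly in $L^2(2Q)$ and in $C^1(\bar Q)$. Then $P=\sum_j\mu_jp_j\otimes p_j$ on $Q\times Q$. Passing to the limit in
\[
\mu_{kj}p_{kj}=\int_{2Q}P_k(\cdot,Y)p_{kj}(Y)\dd Y
\]
shows that $p_j$ is a harmonic polynomial of degree at most $N$ whenever $\mu_j\ne0$.

By \eqref{E2.2},
\[
J'(u_k)v_{k,\phi}=-r_k^nH_k\int_Q\vartheta_k\phi\,P_k(X,X)\dd X .
\]
Using \eqref{E2.7}, \eqref{E2.6} and $\int_Q\vartheta_k=1$, we obtain $\int_Q\phi\,P(X,X)\dd X=0$ for all $\phi\ge0$. Thus $P(X,X)\equiv0$, and Lemma~\ref{L2.3} applies to $P$.

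\emph{Step 3: the rescaled second variation.} For real $g\in L^2(Q)$ put
\[
\hat g(x)=r_k^{-n}g\big((x-x_k)/r_k\big),\qquad G_k(g)=\Re\int\hat g\,L_k^{-1}\hat g\dd x .
\]
We split $\varphi_i$ and $y_i$ in \eqref{E2.3} into real and imaginary parts. Since $b_v$ is symmetric, the sum $\sum_i[b_v(\Re\varphi_i,\Re y_i)-b_v(\Im\varphi_i,\Im y_i)]$ depends only on the symmetric tensor $K_{u_k}$. It can therefore be evaluated with \eqref{E2.8}. For $v=v_{k,\phi}$ this gives
\begin{equation}\label{E2.9}
J''(u_k)v^2=2r_k^{2n}H_k\sum_j\mu_{kj}G_k(\vartheta_k\phi\,p_{kj})+R_k(v),
\end{equation}
where
\[
R_k(v)=F''(\Ob y)(\Ob z)^2-2\Im\sum_i\big[b_v(\Re\varphi_i,\Im y_i)+b_v(\Im\varphi_i,\Re y_i)\big].
\]
Let $\|\cdot\|_{-1}$ be the norm of $H^1(Q)^*$. By \eqref{E2.6},
\begin{equation}\label{E2.10}
\|\vartheta_k\phi_kp_{kj}-\phi\,p_j\|_{-1}\to0\qquad\text{whenever }\phi_k\to\phi\text{ in }C^1(\bar Q).
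\end{equation}

Set $\kappa_k=r_k^{2-n}$ for $n\ge3$ and $\kappa_k=|\log r_k|$ for $n=2$. For $z\in V$, the function $\tilde z(X)=z(x_k+r_kX)$ satisfies
\[
\|\nabla\tilde z\|_{L^2(Q)}^2\le r_k^{2-n}\|z\|_V^2,\qquad\|\tilde z\|_{L^2(Q)}^2\le C\kappa_k\|z\|_V^2 .
\]
The second bound follows from the inequalities of H\"older and Sobolev; for $n=2$ use $\|z\|_{L^q}^2\le Cq\|z\|_V^2$ with $q=|\log r_k|$. Since $\langle\hat g,z\rangle=\int_Qg\tilde z$, these bounds and Poincar\'e's inequality give
\begin{equation}\label{E2.11}
\|\hat g\|_{V^*}^2\le C\kappa_k\|g\|_{-1}^2,\qquad\text{and}\qquad\|\hat g\|_{V^*}^2\le Cr_k^{2-n}\|g\|_{-1}^2\ \text{ if }\int_Qg=0 .
\end{equation}

\emph{Step 4: contradiction in case} (a). Let $d$ and $E_k\subset L^2(Q_{r_k}(x_k))$ be given by Lemma~\ref{L2.5}. By Lemma~\ref{L2.3}(a), there is a space $\Xi\subset C_c^\infty(Q)$ of dimension $4m(d+1)+1$ on which $\Phi$ is negative definite. The map $\xi\mapsto\phi$ of Lemma~\ref{L2.2} is injective on $\Xi$. Counting dimensions, we find $\xi_k\in\Xi$ whose images $\phi_k$ satisfy $\|\phi_k\|_\infty=1$ and, with $v_k=v_{k,\phi_k}$,
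\begin{equation}\label{E2.12}
\int v_k\,w\,e\dd x=0\qquad\forall w\in W_k,\ e\in E_k+\R .
\end{equation}
We may assume $\xi_k\to\xi\ne0$ in $\Xi$, so that $\phi_k\to\phi$ in $C^1(\bar Q)$.

First we bound $R_k(v_k)$. Let $w$ be the real or imaginary part of a state or adjoint state of $u_k$. By \eqref{E2.12} and Lemma~\ref{L2.5},
\begin{equation}\label{E2.13}
\Big|\int v_k\,w\,w'\dd x\Big|\le Cr_k^{M-1}\|w'\|_{L^2(\Omega_0)}
\end{equation}
for every solution $w'$ for $u_k$ in $\Omega_0$. For $z^*\in Z^*$, the symmetry of $L_k$ gives
\[
\langle z^*,\Ob z_i\rangle=-\int v_ky_i\,L_k^{-1}(\Ob^*z^*)\dd x .
\]
By \ref{A2}, the real and imaginary parts of $L_k^{-1}(\Ob^*z^*)$ are solutions in $\Omega_0$. Hence $\|\Ob z_i\|_Z\le Cr_k^{M-1}$. Next, $v_kw$ is real, and so are the coefficients in $\Omega_0$. Therefore $\Im L_k^{-1}(v_kw)$ is a solution in $\Omega_0$, of norm at most $C/r_k$. Using it as $w'$ in \eqref{E2.13} bounds the remaining terms of $R_k$. Altogether,
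\begin{equation}\label{E2.14}
|R_k(v_k)|\le Cr_k^{M-2}=o(r_k^{n+2}H_k).
\end{equation}

We turn to the main term. By \eqref{E2.12}, the functions $g_{kj}=\vartheta_k\phi_kp_{kj}$ have mean zero, and so do their limits $g_j=\phi p_j$. By \eqref{E2.10} and \eqref{E2.11}, the numbers $r_k^{n-2}G_k(g_{kj})$ are bounded and differ from $r_k^{n-2}G_k(g_j)$ by $o(1)$. Indices with $\mu_j=0$ therefore do not contribute in the limit.

If $\mu_j\ne0$, Lemma~\ref{L2.2} gives $g_j=-\dv(\bar A\nabla\zeta_{p_j})$ with $\zeta_{p_j}\in C_c^\infty(Q)$. Let $\zeta^k(x)=r_k^{2-n}\zeta_{p_j}((x-x_k)/r_k)$. By \ref{A1},
\[
\|L_k\zeta^k-\hat g_j\|_{V^*}\le\|(A-\bar A)\nabla\zeta^k\|_{L^2}+C\|\zeta^k\|_{L^2}=o(r_k^{1-n/2}).
\]
Together with \eqref{E2.11} and the boundedness of $L_k^{-1}$, this shows that
\[
r_k^{n-2}G_k(g_j)=r_k^{n-2}\int\hat g_j\zeta^k\dd x+o(1)=\int_Qp_j\phi\,\zeta_{p_j}\dd X+o(1).
\]
From \eqref{E2.9} and \eqref{E2.14} we conclude that
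\[
J''(u_k)v_k^2=2r_k^{n+2}H_k\big(\Phi(\xi)+o(1)\big)\le-c\,r_k^{n+2+N}
\]
with $c>0$. This contradicts \eqref{E2.7}.

\emph{Step 5: contradiction in case} (b). Now $R_k(v)\le0$ for all $v$. We claim that, with a constant $\bar c>0$,
\begin{equation}\label{E2.15}
\kappa_k^{-1}G_k(g)\to\bar c\iint|\bar A^{-1/2}(X-Y)|^{2-n}g(X)g(Y)\dd X\dd Y\qquad\forall g\in L^\infty(Q).
\end{equation}
Let $\Gamma_k$ be the fundamental solution of $-\dv(A(x_k)\nabla)$. Let $\chi_0\in C_c^\infty(\Omega_0)$ equal one near $\omega'$, and set $\zeta^k=\chi_0\,(\Gamma_k*\hat g)$. With $\varrho(x)=r_k+|x-x_k|$, we have on the support of $\chi_0$
\[
|\Gamma_k*\hat g|\le C\varrho^{3/2-n},\qquad|\nabla\Gamma_k*\hat g|\le C\varrho^{1-n},\qquad|A-A(x_k)|\le C\varrho .
\]
The terms containing derivatives of $\chi_0$ are bounded. Hence
\[
\|L_k\zeta^k-\hat g\|_{V^*}^2\le C\int_\Omega\varrho^{3-2n}\dd x=o(\kappa_k).
\]
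By \eqref{E2.11},
\[
G_k(g)=\iint\Gamma_k\big(r_k(X-Y)\big)g(X)g(Y)\dd X\dd Y+o(\kappa_k),
\]
and the explicit form of $\Gamma_k$ gives \eqref{E2.15}.

We divide \eqref{E2.9} by $r_k^{2n}H_k\kappa_k$, which is at least $r_k^{n+2+N}/C$. Using \eqref{E2.7}, \eqref{E2.10}, \eqref{E2.11} and \eqref{E2.15}, we obtain
\[
\iint|\bar A^{-1/2}(X-Y)|^{2-n}P(X,Y)\phi(X)\phi(Y)\dd X\dd Y\ge0
\]
for all $0\le\phi\in C_c^\infty(Q)$. This contradicts Lemma~\ref{L2.3}(b).
\end{proof}

\section{Structure of optimal controls}\label{S3}

We denote by $B^p_\delta(\bar u)$ the closed ball of radius $\delta$ around $\bar u$ in $L^p(\omega)$.

\subsection{Growth and regularity}

\begin{theorem}\label{T3.1}
Let $\bar u$ be a nondegenerate local minimizer of \eqref{P} in $L^p(\omega)$ for some $p\in[1,\infty]$. Then $\bar u$ is bang-bang, and there are $\nu,\delta,\Lambda>0$ such that
\begin{equation}\label{E3.1}
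J(u)\ge J(\bar u)+\nu\gray(u)^\Lambda\qquad\forall u\in\uad\cap B^p_\delta(\bar u).
\end{equation}
If $\bar u$ is a global solution and all global solutions are nondegenerate, then an inequality of this form holds on all of $\uad$.
\end{theorem}

If $\|u-\bar u\|_{L^\infty(\omega)}\le(\beta-\alpha)/2$, then $\gray(u)=\|u-\bar u\|_{L^1(\omega)}$. Hence every nondegenerate local minimizer is strict in $L^\infty(\omega)$, with H\"older growth in the $L^1$-norm on an $L^\infty$-neighborhood.

\begin{proof}
Choose $\delta$ such that $\bar u$ is optimal in $\uad\cap B^p_{2\delta}(\bar u)$ and the weak* closed set $\U=\uad\cap B^p_\delta(\bar u)$ consists of nondegenerate controls. Fix $t_0\in(0,1]$ with $t_0\|1\|_{L^p(\omega)}\le\delta$.

Let $u\in\U$ and $t\in(0,t_0]$ satisfy $J(u)-J(\bar u)\le t^3$. Put $S=\{\alpha+t\le u\le\beta-t\}$. For $|v|\le\chi_S$, the controls $u\pm tv$ lie in $\uad\cap B^p_{2\delta}(\bar u)$. By \eqref{E2.1},
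\[
-t^3\le J(u\pm tv)-J(u)\le\pm tJ'(u)v+\tfrac12t^2J''(u)v^2+Ct^3 .
\]
Adding the two inequalities gives $J''(u)v^2\ge-Ct$. Since $J''$ is bounded, they also give $|J'(u)v|\le Ct$. By Theorem~\ref{T2.1}(a), $|S|\le Ct^\gamma$, and so
\[
\gray(u)\le(\beta-\alpha)|S|+t|\omega|\le Ct^\gamma .
\]
Taking the infimum over $t$ proves \eqref{E3.1} with $\Lambda=3/\gamma$ when $J(u)-J(\bar u)\le t_0^3$. For the other $u$ it holds after decreasing $\nu$, because $\gray$ is bounded. The choice $u=\bar u$ gives $\gray(\bar u)=0$.

For the last assertion, recall that the degenerate controls form a weak* compact set. It contains no global solution, so $\U=\{u\in\uad:J(u)\le J(\bar u)+t_0^3\}$ is disjoint from it for small $t_0$. We repeat the argument with this set.
\end{proof}

Inequality \eqref{E3.1} also limits the oscillation of $\bar u$, since local averaging turns oscillations into intermediate values at little cost. Consider a partition of $\omega$ into cells $T$ that are contained in nonoverlapping convex sets $T'\subset\Omega$ of diameter at most $Ch$. Let $\Pi$ be the operator that averages over the cells. Poincar\'e's inequality in $L^1(T')$, applied to products $yz$ with $y,z\in V$, gives
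\begin{equation}\label{E3.2}
\|v-\Pi v\|_*\le Ch\|v\|_{L^\infty(\omega)} .
\end{equation}

\begin{theorem}\label{T3.2}
Let $\bar u$ be a nondegenerate local minimizer of \eqref{P} in $L^1(\omega)$. Then $\bar u\in W^{s,1}(\omega)$ for some $s>0$. Equivalently, the phase $\omega_\beta=\{\bar u=\beta\}$ has finite fractional perimeter in $\omega$:
\[
\int_{\omega_\beta}\int_{\omega\setminus\omega_\beta}\frac{\dd x\dd x'}{|x-x'|^{n+s}}<\infty .
\]
\end{theorem}

\begin{proof}
Take any grid of cubes of small side $h$, and let the cells be their intersections with $\omega$. The operator $\Pi$ is a contraction in $L^1(\omega)$, and $C(\bar\omega)$ is dense there. Hence $\Pi\bar u\to\bar u$ in $L^1(\omega)$ as $h\to0$, uniformly in the position of the grid. By \eqref{E2.1} and \eqref{E3.2}, $J(\Pi\bar u)-J(\bar u)\le Ch$. Theorem~\ref{T3.1} now gives $\gray(\Pi\bar u)\le Ch^{1/\Lambda}$ for small $h$.

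If $\bar u$ has mean $c$ on a cell $T$, then
\[
\int_T|\bar u-c|=2\int_T(c-\bar u)_+=2\int_T(\bar u-c)_+\le2|T|\min\{c-\alpha,\beta-c\}.
\]
Thus $\|\bar u-\Pi\bar u\|_{L^1(\omega)}\le Ch^{1/\Lambda}$, and
\[
\sum_T\iint_{T\times T}|\bar u(x)-\bar u(x')|\dd x\dd x'\le2h^n\|\bar u-\Pi\bar u\|_{L^1(\omega)}\le Ch^{n+1/\Lambda}.
\]
Two points at distance at most $h/4$ share a cube in one of the $2^n$ grids shifted by $\{0,h/2\}^n$. The same bound therefore holds for the integral over all such pairs in $\omega\times\omega$. Summing over dyadic $h$ proves the assertion for every $s\in(0,1/\Lambda)$.
\end{proof}

\subsection{The structural assumption}

\begin{theorem}\label{T3.3}
Let $\K=\R$ and let $F$ be concave. Let $\bar u$ be a nondegenerate local minimizer of \eqref{P} in $L^\infty(\omega)$. Then $\bar\psi=\psi_{\bar u}$ satisfies \eqref{E1.4} for some $\theta>0$, and there is $c>0$ with
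\begin{equation}\label{E3.3}
J'(\bar u)(u-\bar u)\ge c\,\|u-\bar u\|_{L^1(\omega)}^{1+1/\theta}\qquad\forall u\in\uad .
\end{equation}
Up to null sets, the two phases of $\bar u$ are the open sets $\{\bar\psi>0\}$ and $\{\bar\psi<0\}$. In every compact subset of $\omega$, the set $\{\bar\psi=0\}$ has upper Minkowski dimension at most $n-\theta$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{E1.4} for small $\varepsilon$. Let $S=\{|\bar\psi|\le\varepsilon,\ \bar u=\alpha\}$ and $0\le v\le\chi_S$. Then $|J'(\bar u)v|\le|\omega|\varepsilon$. With $t=\sqrt\varepsilon$, local optimality and \eqref{E2.1} give
\[
0\le J(\bar u+tv)-J(\bar u)\le t|\omega|\varepsilon+\tfrac12t^2J''(\bar u)v^2+Ct^3 .
\]
Hence $J''(\bar u)v^2\ge-C\sqrt\varepsilon$, and Theorem~\ref{T2.1}(b) with $\U=\{\bar u\}$ yields $|S|\le C\varepsilon^{\gamma/2}$. The set $\{|\bar\psi|\le\varepsilon,\ \bar u=\beta\}$ is treated in the same way, using $\bar u-tv$. Since $\bar u$ is bang-bang, \eqref{E1.4} holds with $\theta=\gamma/2$.

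The first-order condition now identifies the phases. As in \cite{CWW17}, it also gives
\[
J'(\bar u)(u-\bar u)=\int_\omega|\bar\psi||u-\bar u|\dd x\ge\varepsilon\big(\|u-\bar u\|_{L^1(\omega)}-(\beta-\alpha)C\varepsilon^\theta\big),
\]
and optimizing in $\varepsilon$ proves \eqref{E3.3}. Finally, $\bar\psi$ is Lipschitz on $\bar\omega$. The $r$-neighborhood in $\omega$ of its zero set is contained in $\{|\bar\psi|\le Cr\}$ and has measure $O(r^\theta)$.
\end{proof}

\subsection{Verification of nondegeneracy}\label{S33}

\begin{proposition}\label{P3.4}
Let $\K=\R$, and let $u\in\uad$ be degenerate. If $F$ is convex, then $u$ minimizes $J$ among all $u'\in L^\infty(\omega)$ for which $L_{u'}$ is invertible. If $F$ is concave, then $u$ maximizes $J$ among them.
\end{proposition}

\begin{proof}
Let $v=u'-u$, and let $y_i'$ be the states of $u'$. We have $y_i'-y_i=-L_u^{-1}(vy_i')$ and $y_i'=y_i-L_{u'}^{-1}(vy_i)$. Therefore
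\[
F'(\Ob y)(\Ob y'-\Ob y)=\sum_i\Big(-\int_\omega v\varphi_iy_i\dd x+\int_\omega v\varphi_i\,L_{u'}^{-1}(vy_i)\dd x\Big).
\]
The right-hand side is a symmetric bilinear form evaluated on the tensor $K_u=0$, so it vanishes. The claim follows from convexity or concavity.
\end{proof}

For convex $F$, all admissible controls are thus nondegenerate as soon as removing the bounds lowers the optimal value. For concave $F$, Theorems~\ref{T3.1}--\ref{T3.3} apply to every global solution unless $J$ is constant on $\uad$.

Next we consider Helmholtz design. Let $k_0>0$, and let $D_1,\dots,D_{m+l}\subset\Omega\setminus\bar\omega$ be disjoint closed balls of radius less than $\pi/(2k_0)$. The first $m$ are sources and the others are receivers. The states solve
\begin{equation}\label{E3.4}
-\Delta y_i-k_0^2y_i+\chi_\omega uy_i=\chi_{D_i}\ \text{ in }\Omega,\qquad\partial_\nu y_i-\iu k_0y_i=0\ \text{ on }\partial\Omega,
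\end{equation}
and $\Ob y_i=(\int_{D_{m+j}}y_i\dd x)_{j=1}^l$. We take $V=H^1(\Omega;\C)$ and $\Omega_0=\Omega\setminus\bigcup_jD_j$. By the Fredholm alternative and unique continuation, $L_u$ is invertible for every real $u\in L^\infty(\omega)$. Hence \ref{A1} and \ref{A2} hold.

\begin{proposition}\label{P3.5}
For \eqref{E3.4}, a control is degenerate if and only if $F'(\Ob y)=0$.
\end{proposition}

\begin{proof}
Let $w_j=L_u^{-1}\chi_{D_j}$. We show that the functions $\Re w_j$ and $\Im w_j$, $j=1,\dots,m+l$, are linearly independent on $\Omega_0$. Suppose that $w=\sum_jc_jw_j$ with $c_j\in\C$ satisfies $\Re w=0$ in $\Omega_0$. The real part of the boundary condition gives $\Im w=0$ on $\partial\Omega$, so $w$ has zero Cauchy data. We extend $w$ by zero, and unique continuation gives $w=0$ in $\Omega_0$. Thus $\chi_{D_j}w\in H^1(\R^n)$ and
\[
(-\Delta-k_0^2)(\chi_{D_j}w)=c_j\chi_{D_j}\quad\text{in }\R^n .
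\]
We test with $\cos(k_0(x_1-a_1))$, where $a$ is the center of $D_j$. This function solves the homogeneous equation and is positive on $D_j$, so $c_j=0$.

We have $y_i=w_i$ and $\varphi_i=\sum_jc_{ij}w_{m+j}$, where the matrix $(c_{ij})$ represents $F'(\Ob y)$. The functions $w_j$ and their conjugates are linearly independent over $\C$, and so are their symmetric tensor products. Hence $K_u\equiv0$ if and only if all $c_{ij}$ vanish.
\end{proof}

In particular, let $F$ be the squared distance to a desired transmission matrix. Then every local minimizer either reproduces this matrix exactly or is bang-bang. If no admissible control reproduces it, all admissible controls are nondegenerate.

\subsection{Negative results}

In the following examples $\K=\R$, $\Omega_0=\Omega$, $V=H^1(\Omega)$ and
\[
\langle Ly,z\rangle=\int_\Omega\nabla y\cdot\nabla z\dd x+\int_{\partial\Omega}yz\dd s .
\]
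For harmonic polynomials $p_i$, the sources $f_i=Lp_i$ act on the boundary. We observe the quantities
\begin{equation}\label{E3.5}
t_{ij}(u)=\langle f_j,y_i-p_i\rangle=-\int_\omega up_jy_i\dd x=-\int_\omega up_ip_j\dd x+\int_\omega up_j\,L_u^{-1}(up_i)\dd x .
\end{equation}
Negative lower bounds $\alpha$ are taken so close to zero that all operators below are coercive.

\begin{example}\label{X1}
Let $n\le3$, $(p_1,p_2,p_3,p_4)=(1,x_1x_2,x_1,x_2)$ and $J=t_{12}-t_{34}+\kappa t_{11}^2$ with $\kappa\ge0$. Here $F$ is convex. At $u=0$ we have
\[
K_0(x,x')=\tfrac12(x_1-x_1')(x_2-x_2'),\qquad\psi_0\equiv0 .
\]
If $\alpha<0<\beta$, then $u=0$ is a nondegenerate stationary point that never attains the bounds. So first-order conditions do not imply Theorem~\ref{T3.1}.

Now let $\alpha=0$. By the maximum principle, the Green function of $L_u$ satisfies $0\le\mathcal G_u\le\mathcal G_0\le C|x-x'|^{-1}$ on $\omega\times\omega$. Also $y_1\ge c>0$ on $\omega$, uniformly in $u\in\uad$. By \eqref{E3.5},
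\[
|t_{12}-t_{34}|=\Big|\iint\mathcal G_uK_0\,u(x)u(x')\dd x\dd x'\Big|\le C\|u\|_{L^1(\omega)}^2,\qquad|t_{11}|\ge c\|u\|_{L^1(\omega)} .
\]
For large $\kappa$, the unique global solution is $\bar u=0$. It is nondegenerate, and $\bar\psi\equiv0$. Thus concavity cannot be dropped from Theorem~\ref{T3.3}, and Theorems~\ref{T3.1} and~\ref{T3.2} cover minimizers for which \eqref{E1.4} fails for every $\theta$.
\end{example}

\begin{example}\label{X2}
Let $0\in\omega$, $\alpha<0=\beta$, $p_1=\Re(x_1+\iu x_2)^N$ and $J=t_{11}$. By \eqref{E3.5}, the solution is $\bar u=0$, with $\bar\psi=-p_1^2$. For $u=\frac\alpha2\chi_{\{|x|<r\}}$ we have $J(u)\le Cr^{n+2N}$ and $\gray(u)=cr^n$. Hence $\Lambda\ge1+2N/n$ in \eqref{E3.1}. Moreover, $|\bar\psi|\le(x_1^2+x_2^2)^N$ forces $\theta\le1/N$ in \eqref{E1.4}. So there are no universal exponents.
\end{example}

\begin{example}\label{X3}
Let $\alpha<0<\beta$ and $p_1=1$, and let the control enter two equations with different factors, as it does for two frequencies. Since $0<L_{2u}<2L_u$, we have
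\[
t_{11}(2u)-2t_{11}(u)=\int_\omega u\,\big(4L_{2u}^{-1}-2L_u^{-1}\big)u\dd x>0\qquad\text{for }u\ne0 .
\]
This objective is linear in the observations, and each equation has a nonzero kernel. Its unique minimizer $u=0$ is not bang-bang.
\end{example}

\section{Numerical approximation}\label{S4}

Let $\Omega$ and $\omega$ be polyhedral, and let $\{\mathcal T_h\}$ be a shape-regular family of triangulations of $\Omega$ that resolve $\omega$. Let $V_h\subset V$ consist of continuous piecewise linear functions, and let $\Pi_h$ average over the elements in $\omega$. We make the following assumption.
\begin{enumerate}[label=\textbf{(D)}]
\item\label{D} There are $h_0,C>0$ and $\sigma\in(0,1]$ such that, for $h\le h_0$ and $u\in\uad$, the Galerkin solution operator $L_{u,h}^{-1}:V^*\to V_h$ exists and has norm at most $C$. Moreover,
\[
\|(L_u^{-1}-L_{u,h}^{-1})f\|_V\le Ch^\sigma
\]
for $f\in\{f_1,\dots,f_m\}$ and for all $f$ in the unit ball of $L^2(\omega)$.
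\end{enumerate}
For coercive problems with $H^{1+\sigma}$-regularity this is C\'ea's lemma. For \eqref{E3.4} on a convex domain it holds with $\sigma=1$, by the duality argument of \cite{Schatz74}.

Let $y_{i,h}=L_{u_h,h}^{-1}f_i$, and let $0\le\lambda_h\to0$. The discrete problem is
\begin{equation}\label{Ph}\tag{P$_h$}
\text{minimize }J_h(u_h)=F(\Ob y_{1,h},\dots,\Ob y_{m,h})+\frac{\lambda_h}2\|u_h\|_{L^2(\omega)}^2\quad\text{over }u_h\in\Pi_h\uad .
\end{equation}

\begin{theorem}\label{T4.1}
Assume \textup{\ref{D}}, and let $\U\subset\uad$ be a weak* closed set of nondegenerate controls. There are $C,\gamma>0$ such that, for small $h$, every local minimizer $\bar u_h\in\U$ of \eqref{Ph} satisfies
\begin{equation}\label{E4.1}
|\{x\in\omega:\alpha<\bar u_h(x)<\beta\}|\le C\,(h^\sigma+\lambda_h)^\gamma .
\end{equation}
Rounding $\bar u_h$ to the nearest bound changes $J$ by at most $C(h^\sigma+\lambda_h)^\gamma$.

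If all global solutions of \eqref{P} are nondegenerate, then such estimates hold for all global solutions of \eqref{Ph} with $h$ small. Their $L^1$-distance to the solution set of \eqref{P} tends to zero.
\end{theorem}

\begin{proof}
Put $\eta_h=h^\sigma+\lambda_h$. For $u\in\uad$ and $|v|\le1$, the first two derivatives of the discrete states in the direction $v$ are
\[
z_{i,h}=-L_{u,h}^{-1}(vy_{i,h})\qquad\text{and}\qquad-2L_{u,h}^{-1}(vz_{i,h}).
\]
By \ref{D}, these functions and $y_{i,h}$ differ from their continuous counterparts by $O(h^\sigma)$ in $V$. The derivatives of $F$ up to order three are bounded near the compact set of observations. Hence, for small $h$,
\begin{equation}\label{E4.2}
|J_h(u)-J(u)|+|J_h'(u)v-J'(u)v|+|J_h''(u)v^2-J''(u)v^2|\le C\eta_h .
\end{equation}

Let $S_h$ be the set in \eqref{E4.1}, which is a union of elements, and let $|v|\le\chi_{S_h}$. Both $\Pi_hv$ and $-\Pi_hv$ are feasible directions at $\bar u_h$. Therefore
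\[
J_h'(\bar u_h)\Pi_hv=0,\qquad J_h''(\bar u_h)(\Pi_hv)^2\ge0 .
\]
We replace $J_h$ by $J$ using \eqref{E4.2}, and then $\Pi_hv$ by $v$ using \eqref{E2.1} and \eqref{E3.2}. This gives $|J'(\bar u_h)v|\le C\eta_h$ and $J''(\bar u_h)v^2\ge-C\eta_h$. Theorem~\ref{T2.1}(a) yields \eqref{E4.1}. The switching functions are uniformly bounded on $\omega$, so $J$ is Lipschitz on $\uad$ in the $L^1$-norm. This proves the statement on rounding.

Finally, let $\bar u_h$ and $\bar u$ be global solutions of \eqref{Ph} and \eqref{P}. By \eqref{E4.2}, \eqref{E2.1} and \eqref{E3.2},
\[
J(\bar u_h)\le J_h(\Pi_h\bar u)+C\eta_h\le J(\bar u)+C\eta_h .
\]
For small $h$, the control $\bar u_h$ thus lies in the sublevel set used at the end of the proof of Theorem~\ref{T3.1}, and we take this set as $\U$. Every weak* limit point of $\bar u_h$ as $h\to0$ is a global solution of \eqref{P}, and it is bang-bang by Theorem~\ref{T3.1}. As observed in \cite[Section~2.3]{CWW18}, weak* convergence in $\uad$ to a bang-bang control implies convergence in $L^1(\omega)$, because the difference has a fixed sign on each phase.
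\end{proof}

\begin{thebibliography}{99}

\bibitem{ABG16}
M.~S. Aronna, J.~F. Bonnans, and B.~S. Goh, \emph{Second order analysis of control-affine problems with scalar state constraint}, Math. Program., 160 (2016), pp.~115--147.

\bibitem{ABK18}
M.~S. Aronna, J.~F. Bonnans, and A.~Kr\"oner, \emph{Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations}, Math. Program., 168 (2018), pp.~717--757.

\bibitem{BRZF21}
C.~Ballew, G.~Roberts, T.~Zheng, and A.~Faraon, \emph{Constraining continuous topology optimizations to discrete solutions for photonic applications}, arXiv:2107.09468, 2021.

\bibitem{CWW17}
E.~Casas, D.~Wachsmuth, and G.~Wachsmuth, \emph{Sufficient second-order conditions for bang-bang control problems}, SIAM J. Control Optim., 55 (2017), pp.~3066--3090.

\bibitem{CWW18}
E.~Casas, D.~Wachsmuth, and G.~Wachsmuth, \emph{Second-order analysis and numerical approximation for bang-bang bilinear control problems}, SIAM J. Control Optim., 56 (2018), pp.~4203--4227; arXiv:1707.06880.

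\bibitem{CW18}
C.~Christof and G.~Wachsmuth, \emph{No-gap second-order conditions via a directional curvature functional}, SIAM J. Optim., 28 (2018), pp.~2097--2130.

\bibitem{CM97}
T.~H. Colding and W.~P. Minicozzi~II, \emph{Harmonic functions on manifolds}, Ann. of Math. (2), 146 (1997), pp.~725--747.

\bibitem{DH12}
K.~Deckelnick and M.~Hinze, \emph{A note on the approximation of elliptic control problems with bang-bang controls}, Comput. Optim. Appl., 51 (2012), pp.~931--939.

\bibitem{DW24}
A.~Dom\'{\i}nguez Corella and G.~Wachsmuth, \emph{Stability and genericity of bang-bang controls in affine problems}, SIAM J. Control Optim., 62 (2024), pp.~1669--1689.

\bibitem{FMP26}
L.~Ferreri, I.~Mazari-Fouquer, and R.~Prunier, \emph{Unstable free boundary problems in optimal control theory: existence and regularity}, arXiv:2605.00694, 2026.

\bibitem{FJ26}
F.~Fuica and N.~Jork, \emph{On quantitative sufficient second-order optimality conditions for elliptic optimal control problems}, arXiv:2608.14525, 2026.

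\bibitem{GL87}
N.~Garofalo and F.-H. Lin, \emph{Unique continuation for elliptic operators: a geometric-variational approach}, Comm. Pure Appl. Math., 40 (1987), pp.~347--366.

\bibitem{Goh66}
B.~S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966), pp.~716--731.

\bibitem{Horn50}
A.~Horn, \emph{On the singular values of a product of completely continuous operators}, Proc. Nat. Acad. Sci. U.S.A., 36 (1950), pp.~374--375.

\bibitem{MNP22}
I.~Mazari, G.~Nadin, and Y.~Privat, \emph{Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate}, Comm. Partial Differential Equations, 47 (2022), pp.~797--828.

\bibitem{OW13}
B.~Osting and M.~I. Weinstein, \emph{Long-lived scattering resonances and Bragg structures}, SIAM J. Appl. Math., 73 (2013), pp.~827--852.

\bibitem{Schatz74}
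A.~H. Schatz, \emph{An observation concerning Ritz--Galerkin methods with indefinite bilinear forms}, Math. Comp., 28 (1974), pp.~959--962.

\end{thebibliography}
\end{document}
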